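# Exactness of the minimax penalty function method for interval-valued multitime control problems without invexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax penalty function for an interval-valued multitime control problem with first-order PDE constraints is known to be exact at Karush-Kuhn-Tucker points under invexity hypotheses. In this paper, invexity is replaced by a finite-dimensional spanning condition on the constraints. The data are continuous and Lipschitz in the control, the constraints have recession functions, states are continuous $W^{1,1}$ functions, and controls are integrable. Under the spanning condition, the original and the penalized problem have the same LU-optimal solutions above an explicit threshold, however nonconvex the objective is. If only some constraints are spanning, Lagrange multipliers are needed only for the others, and the known invex result is recovered when none is. For feasible problems, the condition is also necessary for a threshold that depends on the objective only through its Lipschitz constant in the control. A stronger necessity theorem is proved for two or more times, when the constraint functions depend on the control alone and stay at a bounded distance from their recession functions.

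**Key words:** interval-valued multitime control problem, first-order PDE constraints, minimax exact penalty function method, exactness of the penalization, LU-optimal solution, convex integration

## 1. Introduction

The costs in a control model are often known only up to lower and upper bounds. Interval-valued optimization works directly with these bounds and compares decisions by a partial order on intervals (see Wu [17]). When the process evolves in several variables, its dynamics form a system $\partial x^\alpha/\partial t^\beta=H^\alpha_\beta(t,x,u)$, and one obtains an interval-valued multitime control problem. Such a system is overdetermined and has no solution for most controls. It is therefore attractive to move it into the objective.

Exact penalty function methods do this without changing the solutions. The minimax method goes back to Bandler and Charalambous [4]. Jayswal and Preeti studied it for multitime variational problems [10], and they studied the $l_1$ method for multitime control problems [11], under convexity assumptions. Antczak [3] treated interval-valued multitime control problems. His Theorem 2 states that a Karush-Kuhn-Tucker (KKT) point is LU-optimal in the penalized problem if the objective and all weighted constraints are invex with respect to the same functions and the penalty parameter dominates the sum of the absolute values of the multipliers. His Theorem 3 concerns the converse implication under similar hypotheses.

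For single-time problems, convexity can be avoided (see Dolgopolik and Fominyh [9], Dolgopolik [7], Abbasov [1]). There the state equation can be solved for a given control, which is not possible in several times. Dolgopolik [8] treats multidimensional first-order constraints with a different merit function and assumes that multipliers exist. We know of no global exactness theorem for the minimax penalty in several times that dispenses with generalized convexity.

The aim of this paper is to prove such a theorem and to determine its range. We assume that the data are continuous and Lipschitz in the control and that the constraints have recession functions. We call the constraints *spanning* if the inequalities have a pointwise error bound in the control and the asymptotic velocities of the system positively span the matrix space, both uniformly. The results are as follows.

* Theorem 1 extends [3, Theorem 2]. Any spanning part of the constraints is exempted from multipliers, and invexity is replaced by LU-optimality for the remaining Lagrangian.
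* Theorem 2 shows that, if all constraints are spanning, the two sets of LU-optimal solutions coincide. No invexity, differentiability, multipliers or solvability are assumed.
* Theorem 3 shows that, for feasible problems, spanning is necessary for a threshold common to all objectives with a given Lipschitz constant in the control.
* Theorem 4 concerns two or more times, and constraint functions that depend on the control alone and stay at a bounded distance from their recession functions. Spanning is then necessary even for equality of optimal values with a threshold common to the objectives that are $1$-Lipschitz in both state and control.

Two restrictions should be kept in mind. First, we work with continuous $W^{1,1}$ states and integrable controls. Only the implication from the penalized to the original problem, and the case of an empty spanning part, are also proved in the piecewise smooth class of [3]. Second, a spanning system needs unbounded controls. Control bounds and pure state constraints enter through multipliers in Theorem 1.

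The passage from an error bound to exactness is the principle of Clarke [5], extended to vector objectives by Ye [19]. Our work lies in proving the error bound and its necessity. We use convex integration with summable corrections, as in Koumatos, Rindler and Wiedemann [14] (see also [13, 15], and Yan [18] for a particular cone of matrices). Instead of constructing laminates for a given system, we apply a theorem of Kirchheim and Kristensen [12]. The last step of Theorem 4 uses their approach to Ornstein's non-inequality [16].

## 2. Preliminaries and interval-valued multitime control problem

For vectors in $\mathbb R^n$ and for matrices, $|\cdot|$ is the largest absolute value of the entries, $|\cdot|_1$ is the sum of the absolute values, and $\langle\cdot,\cdot\rangle$ is the usual scalar product. The control space $\mathbb R^s$ carries a fixed norm $\|\cdot\|$.

For closed intervals, $[v^L,v^U]\preceq_{LU}[w^L,w^U]$ means that $v^L\le w^L$ and $v^U\le w^U$. We write $\prec_{LU}$ if, in addition, the intervals differ. Adding a number to an interval shifts both endpoints.

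Let $\Omega\subset\mathbb R^q$ be the closed box with diagonally opposite points $t_0,t_1$, and let $Q$ be the open unit cube centred at the origin. A function on $\mathbb R^{n\times q}$ is *rank-one convex* if it is convex on every line whose direction has rank one. For a Lipschitz function $g$ on $\mathbb R^{n\times q}$, put
$$g^{qc}(M)=\inf\Big\{\int_Q g(M+D\varphi)\,dt:\ \varphi\in C_c^\infty(Q;\mathbb R^n)\Big\}.$$
Then $g^{qc}\le g$, and $g^{qc}$ is positively homogeneous if $g$ is. Homogeneity always means homogeneity of degree one.

**Lemma 1** (see Dacorogna [6, Chapters 5, 6 and 9]). *Let $g$ be Lipschitz.*

*a) Either $g^{qc}\equiv-\infty$, or $g^{qc}$ is rank-one convex and Lipschitz with the same constant as $g$.*

*b) If $g\ge0$ and $x\in C^1(\Omega;\mathbb R^n)$, there are $\varphi_k\in C_c^\infty(\operatorname{int}\Omega;\mathbb R^n)$, tending uniformly to zero, with $\limsup_k\int_\Omega g(Dx+D\varphi_k)\le\int_\Omega g^{qc}(Dx)$.*

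For $g$ unbounded below, a) follows by applying the usual statement to $\max\{g,-k\}$ and letting $k\to\infty$.

**Lemma 2** (Kirchheim and Kristensen [12, Theorem 1.1]). *Let $h:\mathbb R^{n\times q}\to\mathbb R$ be rank-one convex and positively homogeneous. For every $E$ of rank at most one there is a matrix $\vartheta$ such that $\langle\vartheta,\cdot\rangle\le h$ and $\langle\vartheta,E\rangle=h(E)$.*

If $w$ is Lipschitz and rank-one convex, then $w^\#(M)=\limsup_{r\to\infty}w(rM)/r$ is Lipschitz, rank-one convex and positively homogeneous. Monotonicity of the difference quotients of a convex function gives
$$w(M+E)\le w(M)+w^\#(E)\qquad\text{whenever }\operatorname{rank}E\le1.\tag{1}$$

Let $Z$ be the set of pairs $z=(x,u)$ with $x\in C(\Omega;\mathbb R^n)\cap W^{1,1}$, $u\in L^1(\Omega;\mathbb R^s)$, $x(t_0)=x_0$ and $x(t_1)=x_1$. Let $Z_0\subset Z$ consist of the pairs with $x$ piecewise smooth and $u$ piecewise continuous. Put $A=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. We consider the problem
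$$\begin{gathered}\min_{z\in Z}\ F(z)=\Big[\int_\Omega f^L(t,x,u)\,dt,\ \int_\Omega f^U(t,x,u)\,dt\Big]\\ \text{s.t.}\quad G_j(t,x,u)\le0\ \ (j\in J),\qquad Dx=H(t,x,u)\quad\text{a.e. in }\Omega,\end{gathered}\tag{IVMCP}$$
where $Dx=(\partial x^\alpha/\partial t^\beta)$ and $H=(H^\alpha_\beta)$. Its feasible set is denoted by $\Gamma$. Unless stated otherwise, we assume the following.

**(A1)** The functions $f^L\le f^U$ are continuous, and Lipschitz in $u$ with constant $\ell$.

**(A2)** Each component $g$ of $G$ and $H$ is continuous, and Lipschitz in $u$ with constant $\Lambda$. As $r\to\infty$, the quotient $g(t,x,rv)/r$ converges locally uniformly in $(t,x,v)$ to a function $g^\infty(t,x,v)$.

Each recession function $g^\infty$ is continuous, and positively homogeneous in $v$.

**Definition 1.** A point $\bar z$ of a set $Y\subset Z$ is *LU-optimal* for an interval-valued functional $\Phi$ on $Y$ if no $z\in Y$ satisfies $\Phi(z)\prec_{LU}\Phi(\bar z)$.

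A *subsystem* $S=(A',J')$, where $A'\subset A$ and $J'\subset J$, consists of the equations for the components $x^\alpha$, $\alpha\in A'$, and of the inequalities indexed by $J'$. We denote by $H_S$ the corresponding rows of $H$, and by $\Gamma_S$ the set of pairs in $Z$ that satisfy these constraints. Further, let
$$\begin{gathered}G_S^+=\max\{0,\ G_j:\ j\in J'\},\qquad U_S(t,x)=\{u:\ G_S^+(t,x,u)=0\},\\ U_S^\infty(t,x)=\{v:\ G_j^\infty(t,x,v)\le0,\ j\in J'\},\\ \omega_S(t,x,\vartheta)=\max\{\langle\vartheta,H_S^\infty(t,x,v)\rangle:\ v\in U_S^\infty(t,x),\ \|v\|\le1\}.\end{gathered}$$
The subscript is omitted for the whole system $(A,J)$. The distance to the empty set is $+\infty$. The function $\operatorname{dist}(u,U_S(t,x))$ is lower semicontinuous in $(t,x,u)$, and $\omega_S$ is upper semicontinuous.

**Definition 2.** The subsystem $S$ is *spanning*, with constants $\gamma\ge0$ and $\sigma>0$, if for all $(t,x)\in\Omega\times\mathbb R^n$:

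**(S1)** $\operatorname{dist}(u,U_S(t,x))\le\gamma\,G_S^+(t,x,u)$ for every $u\in\mathbb R^s$;

**(S2)** $\omega_S(t,x,\vartheta)\ge\sigma|\vartheta|_1$ for every $\vartheta\in\mathbb R^{A'\times q}$.

With $d=\min\{\#A',q\}$, we then put
$$\kappa=\gamma+\frac d\sigma(1+\Lambda\gamma).\tag{2}$$

If $J'=\emptyset$, one can take $\gamma=0$. The empty subsystem is spanning with $\kappa=0$. Condition (S2) says that the convex hull of the asymptotic velocities $H_S^\infty(t,x,v)$, with $v\in U_S^\infty$ and $\|v\|\le1$, contains a cube of radius $\sigma$ about the origin. It involves no integrability condition. Two scalar controls can suffice for any $n$ and $q$ (see Example 1).

## 3. Minimax exact penalty function method

For $z=(x,u)\in Z$, the violation of $S$ is the integrable function
$$p_S(z)(t)=\max\Big\{G_S^+(t,x,u),\ \Big|\frac{\partial x^\alpha}{\partial t^\beta}-H^\alpha_\beta(t,x,u)\Big|:\ \alpha\in A',\ 1\le\beta\le q\Big\}.$$
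For a bounded measurable penalty parameter $c(\cdot)\ge0$, the penalized problem is
$$\min_{z\in Z}\ P_c(z)=F(z)+\int_\Omega c(t)\,p(z)(t)\,dt.\tag{IVMCP$_\infty(c)$}$$
The two point conditions are not penalized; they remain in the definition of $Z$.

We first show that a violation of spanning constraints can be removed at a proportional cost. We begin with $(t,x)$ frozen.

**Lemma 3.** *Suppose that (S2) holds at a fixed $(t,x)$, which is dropped from the notation. Put $\rho(M,v)=\max\{G_S^+(v),|M-H_S(v)|\}$. For $M\in\mathbb R^{A'\times q}$, $u'\in U_S$ and $\varepsilon>0$, there are $\varphi\in C_c^\infty(Q;\mathbb R^{A'})$ and a function $v:Q\to\mathbb R^s$, constant on the cells of a finite grid, such that*
$$\int_Q\rho(M+D\varphi,v)<\varepsilon,\qquad\int_Q\|v-u'\|<\frac d\sigma|M-H_S(u')|+\varepsilon.$$

**Proof.** If $A'=\emptyset$, take $v=u'$. Otherwise, for $k\ge1$, define
$$g_k(N)=\inf_{v\in\mathbb R^s}\{\|v-u'\|+k\rho(N,v)\},\qquad w=g_k^{qc}.$$
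The function $g_k$ is nonnegative and Lipschitz, and it vanishes at $H_S(u')$. By Lemma 1, $w$ is rank-one convex and Lipschitz, and $w(H_S(u'))=0$. For $v\in U_S^\infty$, (A2) gives
$$w(rH_S^\infty(v))\le\|rv-u'\|+k\rho(rH_S^\infty(v),rv)=r\|v\|+o(r)\qquad(r\to\infty).$$
Hence $w^\#(H_S^\infty(v))\le\|v\|$.

Let $\operatorname{rank}E\le1$, and let $\vartheta$ be given by Lemma 2 for $w^\#$ and $E$. Then $\langle\vartheta,H_S^\infty(v)\rangle\le\|v\|$ on $U_S^\infty$, so $\sigma|\vartheta|_1\le1$ by (S2). Consequently, $w^\#(E)\le|E|/\sigma$.

Splitting into rows or into columns, we write $M-H_S(u')$ as a sum of $d$ matrices of rank at most one, each of norm at most $|M-H_S(u')|$. Applying (1) $d$ times, we get
$$w(M)\le b:=\frac d\sigma|M-H_S(u')|.$$
The essential point is that $b$ does not depend on $k$.

Fix $k>(b+\varepsilon)/\varepsilon$, and choose $\varphi$ with $\int_Qg_k(M+D\varphi)<b+\varepsilon/2$. On each cell of a fine grid, let $v$ nearly attain the infimum defining $g_k(M+D\varphi)$ at the centre of the cell. Since $D\varphi$ is uniformly continuous, we can arrange that
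$$\int_Q\big(\|v-u'\|+k\rho(M+D\varphi,v)\big)<b+\varepsilon.$$
Both assertions follow. ∎

**Lemma 4.** *Let $S$ satisfy (S2) everywhere, and let $z=(x,u)\in Z$. Assume that $\delta(t)=\operatorname{dist}(u(t),U_S(t,x(t)))$ is integrable, and put*
$$e=\delta+\frac d\sigma\big(p_S(z)+\Lambda\delta\big).$$
*Let $O\subset\operatorname{int}\Omega$ be open, let $a\ge0$ be bounded and measurable, and let $\varepsilon>0$. Then there is $z'=(x',u')\in Z$, equal to $z$ outside $O$, such that $x'-x\in C_c^\infty(O;\mathbb R^n)$, the components $x^\alpha$ with $\alpha\notin A'$ are unchanged, and*
$$\sup|x'-x|<\varepsilon,\qquad\int_Op_S(z')<\varepsilon,\qquad\int_\Omega a\|u'-u\|\le\int_Oae+\varepsilon.$$
*If $z\in Z_0$, then $z'\in Z_0$.*

**Proof.** Fix $\varepsilon'>0$ with $(1+\sup a)\varepsilon'\operatorname{vol}\Omega<\varepsilon/2$. Almost every $\tau\in O$ is a Lebesgue point of $Dx$, $u$, $a$ and $ae$, and has $\delta(\tau)<\infty$. For such $\tau$, let $u_\tau$ be a point of $U_S(\tau,x(\tau))$ nearest to $u(\tau)$, and let $M$ consist of the rows of $Dx(\tau)$ indexed by $A'$. Then
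$$|M-H_S(\tau,x(\tau),u_\tau)|\le p_S(z)(\tau)+\Lambda\delta(\tau).$$
Lemma 3 gives $\varphi$ and $v$ with $\int_Q\rho(M+D\varphi,v)<\varepsilon'$ and $\int_Q\|v-u(\tau)\|<e(\tau)+\varepsilon'$. We complete $\varphi$ by zero components to an $\mathbb R^n$-valued function. On the cube $\tau+rQ$, set
$$x'(t)=x(t)+r\varphi\Big(\frac{t-\tau}r\Big),\qquad u'(t)=v\Big(\frac{t-\tau}r\Big).$$

The data are continuous, $v$ takes finitely many values, and $\tau$ is a Lebesgue point. Hence, as $r\to0$, the means of $p_S(z')$ and of $a\|u'-u\|-ae$ over this cube tend, respectively, to
$$\int_Q\rho(M+D\varphi,v)\qquad\text{and}\qquad a(\tau)\Big(\int_Q\|v-u(\tau)\|-e(\tau)\Big).$$
For all small $r$, both means are therefore less than $(1+\sup a)\varepsilon'$, the closed cube lies in $O$, and $r\sup|\varphi|<\varepsilon$.

By Vitali's covering theorem, finitely many disjoint cubes of this kind cover $O$ except for a set on which the integral of $p_S(z)$ is less than $\varepsilon/2$. Make the above change on these cubes and keep $z$ elsewhere. Summation gives the estimates. The change preserves $Z_0$, since it adds a smooth function to $x$ and makes $u$ constant on finitely many boxes. ∎

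**Proposition 1.** *Let $S$ be spanning. For every $z=(x,u)\in Z$, every bounded measurable $a\ge0$ and every $\varepsilon>0$, there is $(y,v)\in\Gamma_S$ such that $y=x$ on $\partial\Omega$, $y^\alpha=x^\alpha$ for $\alpha\notin A'$, and*
$$\sup|y-x|<\varepsilon,\qquad\int_\Omega a\|v-u\|\le\kappa\int_\Omega a\,p_S(z)+\varepsilon.\tag{3}$$

**Proof.** By (S1), every pair in $Z$ satisfies the assumption of Lemma 4, with $e\le\kappa p_S(z)$. Take $O=\operatorname{int}\Omega$ and $\varepsilon_i=2^{-i}\varepsilon'$. Apply the lemma to $z$, with weight $a$ and tolerance $\varepsilon_1$, to obtain $(y_1,v_1)$. Then obtain $(y_{i+1},v_{i+1})$ from $(y_i,v_i)$, with weight $1$ and tolerance $\varepsilon_{i+1}$. We have
$$\sup|y_{i+1}-y_i|<\varepsilon_{i+1},\qquad\int_\Omega p_S(y_i,v_i)<\varepsilon_i,\qquad\int_\Omega\|v_{i+1}-v_i\|\le\kappa\varepsilon_i+\varepsilon_{i+1}.$$
Thus $y_i\to y$ uniformly and $v_i\to v$ in $L^1$.

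By (A2) and dominated convergence, $g(t,y_i,v_i)\to g(t,y,v)$ in $L^1$ for every component $g$ of $G$ and $H$. Since the violations tend to zero, $Dy_i^\alpha\to H^\alpha(t,y,v)$ in $L^1$ for $\alpha\in A'$, and the inequalities in $S$ hold in the limit. The other components and the boundary values are never changed. Hence $(y,v)\in\Gamma_S$. Finally, $\sup|y-x|<\varepsilon'$ and
$$\int_\Omega a\|v-u\|\le\kappa\int_\Omega a\,p_S(z)+\varepsilon'+(\kappa+1)\varepsilon'\sup a.$$
This gives (3) for small $\varepsilon'$. ∎

We now state the extension of [3, Theorem 2]. Let $\mu_j\ge0$ ($j\notin J'$) and $\vartheta_\alpha^\beta$ ($\alpha\notin A'$, $1\le\beta\le q$) be bounded measurable multipliers for the constraints outside $S$. Put
$$\begin{gathered}\mathcal L(z)=F(z)+\int_\Omega\Big(\sum_{j\notin J'}\mu_jG_j(t,x,u)+\sum_{\alpha\notin A',\,\beta}\vartheta_\alpha^\beta\Big(H_\beta^\alpha(t,x,u)-\frac{\partial x^\alpha}{\partial t^\beta}\Big)\Big)dt,\\ c_0(t)=\sum_{j\notin J'}\mu_j(t)+\sum_{\alpha\notin A',\,\beta}|\vartheta_\alpha^\beta(t)|.\end{gathered}$$

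**Theorem 1.** *Assume (A1) and (A2), and let $S$ be spanning. Let $\bar z=(\bar x,\bar u)\in\Gamma$ satisfy $\mu_jG_j(t,\bar x,\bar u)=0$ a.e. for $j\notin J'$, and let $\bar z$ be LU-optimal for $\mathcal L$ on $\Gamma_S$. If*
$$c(t)>\bar c(t):=c_0(t)+\kappa\big(\ell+\Lambda c_0(t)\big)\quad\text{a.e.},\tag{4}$$
*then $\bar z$ is LU-optimal in (IVMCP$_\infty(c)$), and every $z\in Z$ with $P_c(z)\preceq_{LU}F(\bar z)$ is feasible.*

*If $S$ is empty, the first conclusion holds for all $c\ge c_0$, without (A1) and (A2), and with $Z$ replaced throughout by $Z_0$ or by any class on which the functionals are finite.*

**Proof.** We have $\mathcal L(\bar z)=F(\bar z)=P_c(\bar z)$, and for every $z$,
$$\mathcal L(z)\preceq_{LU}F(z)+\int_\Omega c_0\,p(z).\tag{5}$$
If $S$ is empty and $c\ge c_0$, then $P_c(z)\prec_{LU}P_c(\bar z)$ would imply $\mathcal L(z)\prec_{LU}\mathcal L(\bar z)$. This proves the last assertion.

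In the general case, let $z=(x,u)\in Z$, and apply Proposition 1 with $a=\ell+\Lambda c_0$. The derivatives that occur in $\mathcal L$ are the same for $x$ and $y$. Replacing $u$ by $v$ changes each endpoint of $\mathcal L(y,\cdot)$ by at most $\int a\|v-u\|$. Moreover, $\mathcal L(y,u)\to\mathcal L(x,u)$ as $\varepsilon\to0$, by dominated convergence. Together with (3) and (5), this shows that for every $\varepsilon>0$ there is $\hat z\in\Gamma_S$ with
$$\mathcal L(\hat z)\preceq_{LU}P_{\bar c}(z)+\varepsilon.\tag{6}$$

If $z$ is infeasible, then $\int(c-\bar c)p(z)>0$. Taking $\varepsilon$ smaller than this number, we find that both endpoints of $\mathcal L(\hat z)$ are strictly smaller than those of $P_c(z)$. Then $P_c(z)\preceq_{LU}F(\bar z)$ would contradict the LU-optimality of $\bar z$ for $\mathcal L$.

If $z$ is feasible, then $z\in\Gamma_S$ and $\mathcal L(z)\preceq_{LU}P_c(z)$ by (5). Hence $P_c(z)\prec_{LU}F(\bar z)$ is again impossible. ∎

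**Remark 1.** Under the hypotheses of [3, Theorem 2], adding the invexity inequalities and using the KKT conditions shows that $\bar z$ minimizes $\bar\lambda^L\mathcal L^L+\bar\lambda^U\mathcal L^U$ for the empty subsystem. Here $\bar\lambda^L,\bar\lambda^U>0$ and $\bar\lambda^L+\bar\lambda^U=1$, as in the proof given there. So $\bar z$ is LU-optimal for $\mathcal L$. That theorem, with its threshold $c_0$, is therefore contained in the case $S=(\emptyset,\emptyset)$, which is the familiar saddle point argument. At the other extreme, $S=(A,J)$, the hypothesis on $\bar z$ is just LU-optimality in (IVMCP).

In the latter case the converse implication holds as well.

**Theorem 2.** *Assume (A1) and (A2). Let the whole system be spanning, and let $c(t)>\kappa\ell$ a.e. Then:*

*a) for every $z\in Z\setminus\Gamma$ there is $\hat z\in\Gamma$ such that both endpoints of $F(\hat z)$ are strictly smaller than those of $P_c(z)$;*

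*b) (IVMCP) and (IVMCP$_\infty(c)$) have the same LU-optimal solutions;*

*c) every pair that is LU-optimal for $P_c$ on $Z_0$ is feasible, and is LU-optimal for $F$ on $\Gamma\cap Z_0$.*

**Proof.** For the whole system, $\mathcal L=F$ and $\bar c=\kappa\ell$. The derivation of (6) did not involve $\bar z$, so a) follows. By a), an LU-optimal solution of the penalized problem is feasible. It is then LU-optimal in (IVMCP), since $P_c=F$ on $\Gamma$. The reverse inclusion is Theorem 1.

For c), let $z\in Z_0$ be infeasible, and apply Lemma 4 once, with $a=\ell$ and $O=\operatorname{int}\Omega$. This gives $z'\in Z_0$ with
$$P_c(z')\preceq_{LU}F(z)+\kappa\ell\int_\Omega p(z)+o(1)\qquad(\varepsilon\to0).$$
For small $\varepsilon$, we get $P_c(z')\prec_{LU}P_c(z)$. ∎

The next theorem shows that the spanning condition cannot be weakened in Theorem 2. Real-valued objectives are regarded as degenerate intervals, $f^L=f^U=f$.

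**Theorem 3.** *Assume (A2), let $\Gamma\ne\emptyset$, and let $c>0$ be a constant. Suppose that, for every real-valued objective satisfying (A1) with $\ell=1$, each optimal solution of (IVMCP) is optimal in (IVMCP$_\infty(c)$). Then the whole system is spanning, with $\gamma=c$ and $\sigma=1/(2dc)$, where $d=\min\{n,q\}$.*

*If $n=1$, $J=\emptyset$ and $H^\infty$ is odd in $v$, one can take $\sigma=1/c$. In this case the threshold of Theorem 2, computed with $\gamma=0$ and the largest admissible $\sigma$, is the least one valid for all objectives with a given $\ell$.*

**Proof.** Fix $\bar z=(\bar x,\bar u)\in\Gamma$.

*Condition (S2).* Since $\omega$ is upper semicontinuous, it suffices to consider points $(\tau,\xi)$ with $\tau\in\operatorname{int}\Omega$ and $\xi\ne\bar x(\tau)$. Suppose that (S2) fails at such a point. After scaling, there is $\vartheta$ with $\omega(\tau,\xi,\vartheta)<\theta<1$ and $|\vartheta|_1>2dc$. Some row or column of $\vartheta$ has $|\cdot|_1$-norm greater than $2c$. Taking the signs of its entries, we obtain $E=a\otimes b$ with $|a|=|E|=1$ and $\langle\vartheta,E\rangle>2c$.

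There are a constant $C\ge0$ and a product of closed cubes $N=Q'\times B'$, centred at $(\tau,\xi)$ and disjoint from the graph of $\bar x$, such that $Q'\subset\operatorname{int}\Omega$ and
$$\langle\vartheta,H(t,x,u)\rangle\le\theta\|u\|+C\qquad\text{for }(t,x)\in N,\ u\in U(t,x).\tag{7}$$
Otherwise, there would be points $(t_{(i)},x_{(i)})\to(\tau,\xi)$ and admissible controls $u_i$ violating (7) with $C=i$. Then $\|u_i\|\to\infty$. By (A2), a limit point $v$ of $u_i/\|u_i\|$ would lie in $U^\infty(\tau,\xi)$ and satisfy $\langle\vartheta,H^\infty(\tau,\xi,v)\rangle\ge\theta$, which is impossible.

Choose $\varepsilon>0$ with $\theta+\varepsilon\Lambda|\vartheta|_1\le1$. Take a logarithmic cut-off $\eta\in C_c^\infty(\operatorname{int}B')$ such that $0\le\eta\le1$, $\eta=1$ on some cube $|x-\xi|\le r_0$, and $|x-\xi|\,|\nabla\eta(x)|_1\le\varepsilon$. Put $\Theta(x)=\eta(x)(x-\xi)$. The chain rule gives
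$$|D(\Theta\circ y)-\eta(y)Dy|\le\varepsilon|Dy|.$$
By (7) and (A2), there is $C'\ge0$ such that, for every $(y,v)\in\Gamma$,
$$\langle\vartheta,D(\Theta\circ y)\rangle\le\|v\|+C'\qquad\text{a.e. where }(t,y(t))\in N.\tag{8}$$

Let $\zeta(t,x)\in[0,1]$ be continuous, equal to $1$ on $N$ and to $0$ on the graph of $\bar x$. For $\chi\in C_c^\infty(\operatorname{int}Q')$ with $0\le\chi\le1$, consider the objective
$$f(t,x,u)=\langle\vartheta,\Theta(x)\otimes\nabla\chi(t)\rangle+\zeta(t,x)(\|u\|+C').$$
It satisfies (A1) with $\ell=1$, and $F(\bar z)=0$. Integration by parts and (8) give $F\ge0$ on $\Gamma$. By hypothesis, $P_c\ge0$ on $Z$.

Let $x^*$ be smooth, satisfy the point conditions, and equal $\xi$ on $Q'$. Let $\chi_0\in C_c^\infty(\operatorname{int}Q')$ be nonzero with $0\le\chi_0\le1$, and put
$$y_k(t)=x^*(t)+r_0\chi_0(t)\sin(k\,b\cdot t)\,a.$$
On $Q'$ we have $\Theta\circ y_k=y_k-\xi$. Thus $P_c(y_k,0)\ge0$ yields
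$$\int_{Q'}\chi\,\langle\vartheta,Dy_k\rangle\le c\int_\Omega|Dy_k|+C'',$$
with $C''$ independent of $k$ and $\chi$. Take the supremum over $\chi$, divide by $kr_0$, and let $k\to\infty$. We have $Dy_k=kr_0\chi_0\cos(k\,b\cdot t)E+O(1)$, and the means of $\max\{\cos,0\}$ and $|\cos|$ are $1/\pi$ and $2/\pi$. Hence $\langle\vartheta,E\rangle\le2c$, a contradiction.

In the odd case, $\omega$ is even in $\vartheta$. So (8) holds for both $\vartheta$ and $-\vartheta$, and we may allow $-1\le\chi\le1$. This removes the factor $2$ and gives $\sigma=1/c$.

*Condition (S1).* The functions
$$d_k(t,x,u)=\min_v\{\|u-v\|+kG^+(t,x,v)\}$$
are continuous, because the minimum may be taken over a locally bounded set. They are $1$-Lipschitz in $u$, they vanish for $u\in U(t,x)$, and they increase to $\operatorname{dist}(u,U(t,x))$. For the objective $-d_k$, every feasible pair is optimal with value zero. The hypothesis and monotone convergence give
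$$\int_\Omega\operatorname{dist}(u,U(t,x))\,dt\le c\int_\Omega p(z)\qquad\text{for all }z=(x,u)\in Z.\tag{9}$$

Fix $\tau\in\operatorname{int}\Omega$, $\xi\in\mathbb R^n$ and $u_0\in\mathbb R^s$. Choose $z=(x,u_0)\in Z$ with $x$ smooth, $x(\tau)=\xi$ and $Dx(\tau)=H(\tau,\xi,u_0)$. Let $Q_r$ be a small closed cube centred at $\tau$. By (S2) and (9), Lemma 4 applies with $O=\operatorname{int}\Omega\setminus Q_r$. Using (9) for the resulting pair and letting $\varepsilon\to0$, we get
$$\int_{Q_r}\operatorname{dist}(u_0,U(t,x(t)))\,dt\le c\int_{Q_r}p(z).$$
Divide by $\operatorname{vol}Q_r$ and let $r\to0$. Lower semicontinuity gives (S1) at $(\tau,\xi)$ with $\gamma=c$, and then also for $\tau\in\partial\Omega$. ∎

The objectives in Theorem 3 may vary rapidly in the state. One might expect many more systems to be exact if the threshold could also depend on the Lipschitz constant in $x$. For $q=1$ this happens, for instance, for every feasible system $\dot x=Bu$ with a constant matrix $B$. The following theorem shows that several times behave differently.

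**Theorem 4.** *Let $q\ge2$. Let $G$ and $H$ depend only on $u$ and satisfy (A2), and let $G-G^\infty$ and $H-H^\infty$ be bounded. The following statements are equivalent:*

*a) the whole system is spanning;*

*b) there is a constant $c>0$ such that $\inf_ZP_c=\inf_\Gamma F$ for every continuous real-valued $f$ with $|f(t,x,u)-f(t,y,v)|\le|x-y|+\|u-v\|$.*

**Proof.** Theorem 2 a) shows that a) implies b). Assume b). Taking $f=0$, we see that $\Gamma\ne\emptyset$.

*Step 1: an error bound.* For $(x,u)\in Z$ with $u$ continuous, the objective $f(t,y,v)=|y-x(t)|+\|v-u(t)\|$ gives
$$\inf_{(y,v)\in\Gamma}\int_\Omega\big(|y-x|+\|v-u\|\big)\le c\int_\Omega p(x,u).\tag{10}$$
Such pairs are dense in $W^{1,1}\times L^1$. Indeed, the corner values of a smooth function can be changed by cut-offs of width $r$, at a cost $O(r^{q-1})$ in $W^{1,1}$. By continuity, (10) holds on all of $W^{1,1}\times L^1$. Taking $u$ constant and $x(t)=H(u)t$, we obtain (S1) with $\gamma=c$.

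The sets $U$ and $U^\infty$ are at a finite Hausdorff distance. To see this, let $|G-G^\infty|\le b_0$. If $v\in U^\infty$, then $G^+(v)\le b_0$, so $\operatorname{dist}(v,U)\le cb_0$. If $u\in U$, then $G^+(ru)\le(r+1)b_0$. Let $u_r\in U$ be nearest to $ru$. A limit point of $u_r/r$, as $r\to\infty$, lies in $U^\infty$ and within $cb_0$ of $u$.

Consequently, $H(U)$ is at a finite Hausdorff distance from the closed cone $K=\overline{H^\infty(U^\infty)}$. Let $\mathcal C$ be the closed convex hull of $K$. It remains to prove that $\mathcal C=\mathbb R^{n\times q}$. For then $\omega(\vartheta)>0$ for all $\vartheta\ne0$, and (S2) follows by compactness.

In the rest of the proof, matrices carry the Euclidean norm, and $C$ denotes constants independent of the test functions. A matrix measure is called $\mathcal C$-valued if its scalar product with each $\vartheta$ in the polar cone of $\mathcal C$ is nonpositive. This property is preserved by distributional limits. We repeatedly use compactness in $BV_{\rm loc}$ modulo constants, and lower semicontinuity of the total variation [2].

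*Step 2: passage to the cone.* Let $x$ be smooth and $R>0$. Choose a step function $u$ with values in $U$ such that
$$|R\,Dx-H(u)|\le R\operatorname{dist}(Dx,K)+C.$$
By (10) and the Lipschitz continuity of $H$, there is a feasible state $y_R$ with
$$\int_\Omega|Dy_R-R\,Dx|\le CR\int_\Omega\operatorname{dist}(Dx,K)+C,\qquad\operatorname{dist}(Dy_R,K)\le C.$$
A limit $w$ of $y_R/R-x$, modulo constants, is a $BV$ function such that $D(x+w)$ is $\mathcal C$-valued and $|Dw|(\operatorname{int}\Omega)\le C\int\operatorname{dist}(Dx,K)$.

Put $h=\operatorname{dist}(\cdot,K)^{qc}$. This function is nonnegative, $1$-Lipschitz, rank-one convex and positively homogeneous, and it vanishes on $K$. Apply the preceding conclusion to the functions $x+\varphi_k$ of Lemma 1 b), and pass to the limit. This improves the bound to $C\int h(Dx)$.

Now let $h(M)=0$ and $\varphi\in C_c^\infty(\mathbb R^q;\mathbb R^n)$. Take $x(t)=Mt+r\varphi((t-\tau)/r)$ with $\tau\in\operatorname{int}\Omega$, rescale $w$ to $r^{-1}w(\tau+r\,\cdot)$, and let $r\to0$. We obtain $w\in BV_{\rm loc}(\mathbb R^q;\mathbb R^n)$ such that
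$$M\,dt+D(\varphi+w)\ \text{ is }\mathcal C\text{-valued},\qquad|Dw|(\mathbb R^q)\le C\int_{\mathbb R^q}h(M+D\varphi).\tag{11}$$

*Step 3: removal of the fully controlled components.* If $E\in\mathcal C$ has rank one, then $h(E)=0$. Indeed, the linear minorant of $h$ given by Lemma 2 is nonpositive on $K$, and hence at $E$. Let
$$W=\{a\in\mathbb R^n:\ a\otimes b\in\mathcal C\text{ for all }b\in\mathbb R^q\}.$$
This is a subspace, and $\mathcal C$ is invariant under translations by $W\otimes\mathbb R^q$. By (1), so is $h$.

Let $K'$ be the closure of the orthogonal projection of $K$ onto $W^\perp\otimes\mathbb R^q$. Its closed convex hull is $\mathcal C'=\mathcal C\cap(W^\perp\otimes\mathbb R^q)$, and $h\le\operatorname{dist}(\cdot,K')$. If $M\in K'$ and $\varphi$ has values in $W^\perp$, we may project $w$ onto $W^\perp$. Then (11) holds with $\mathcal C'$ in place of $\mathcal C$.

*Step 4: $K'=\{0\}$.* Suppose not, and let $\Sigma$ be the set of unit matrices in $K'$. We distinguish two cases.

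i) $0\in\operatorname{conv}\Sigma$. Put $V=\mathcal C'\cap(-\mathcal C')$, $T=K'$ and $M_0=0$. Let $\vartheta_0$ lie in the relative interior of the polar cone of $\mathcal C'$.

ii) $0\notin\operatorname{conv}\Sigma$. Then $\mathcal C'$ has a compact base, which is the convex hull of a compact subset of $K'$. An exposed point $M_0$ of the base belongs to $K'$. Put $V=T=\mathbb RM_0$, and let $\vartheta_0$ be nonpositive on $\mathcal C'$ and vanish there exactly on the ray through $M_0$.

In both cases, $\vartheta_0$ is nonpositive on $\mathcal C'$, its zeros in $\mathcal C'$ lie in $V$, and $\langle\vartheta_0,M_0\rangle=0$. Also, $T$ is a cone, and $0$ is a convex combination of unit matrices in $T$.

Given $\varphi\in C_c^\infty(\mathbb R^q;W^\perp)$, use (11) with $M=RM_0$. For large $R$ we have $h(M+D\varphi)\le\operatorname{dist}(D\varphi,T)$, so
$$|Dw|(\mathbb R^q)\le C\int\operatorname{dist}(D\varphi,T).\tag{12}$$
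The finite measure $\nu=D(\varphi+w)$ is curl-free. Its continuous Fourier transform therefore has the form
$$\hat\nu(\xi)=b(\xi)\otimes\xi,\qquad b(\xi)\in\mathbb C^n,\quad\xi\ne0.\tag{13}$$
Approaching the origin along two independent directions, which is possible since $q\ge2$, we get $\hat\nu(0)=0$. The measure $\langle\vartheta_0,\nu\rangle$ is nonpositive and has total mass zero, so it vanishes. It follows that $\nu$ is $V$-valued.

We claim that, in case i), $V$ contains no matrix of rank one. Otherwise, after a rotation of $\mathbb R^q$, we have $a\otimes e_1\in V$ with $0\ne a\in W^\perp$. By Step 3, $h(\pm a\otimes e_1)=0$. Hence, for scalar $g$,
$$h(a\otimes\nabla g)\le C\sum_{\beta\ge2}|\partial_\beta g|.$$
Let $\lambda$ be the measure $\mathcal H^{q-1}$ restricted to $\{0\}\times[0,1]^{q-1}$. For $\beta\ge2$, the derivative $\partial_\beta\lambda$ is a nonzero finite measure carried by two opposite $(q-2)$-dimensional faces of this flat cube. These measures are mutually singular.

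Apply (11) to $\varphi=ag$, where $g$ runs through mollifications of $\lambda$. The corresponding measures $Dw$ are uniformly bounded, and $D(\varphi+w)$ is $V$-valued. Let $\Pi$ be the orthogonal projection onto $V^\perp$. In the limit, we obtain $w\in BV_{\rm loc}$ with
$$\Pi\,Dw=-\sum_{\beta\ge2}\Pi(a\otimes e_\beta)\,\partial_\beta\lambda.$$
The right-hand side is carried by an $\mathcal H^{q-1}$-null set. The derivative of a $BV$ function vanishes on such sets [2, Lemma 3.76]. Hence $a\otimes e_\beta\in V$ for all $\beta$, and so $a\in W$. This contradiction proves the claim.

In case ii), $V$ is one-dimensional. Thus, in both cases, $V\cap(\mathbb R^n\otimes\xi)=\{0\}$ for a dense set of $\xi$. Taking real and imaginary parts in (13), we obtain $\hat\nu=0$. So $Dw=-D\varphi$, and (12) becomes
$$\int|D\varphi|\le C\int\operatorname{dist}(D\varphi,T)\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^q;W^\perp).$$
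The function $g=C\operatorname{dist}(\cdot,T)-|\cdot|$ on $W^\perp\otimes\mathbb R^q$ therefore has $g^{qc}(0)=0$. By Lemmas 1 and 2, it has a linear minorant. This minorant is at most $-1$ on the unit matrices in $T$, although $0$ is a convex combination of them. This contradiction shows that $K'=\{0\}$.

*Step 5: $W=\mathbb R^n$.* By Step 4, $K\subset W\otimes\mathbb R^q$. Suppose that $0\ne e\perp W$. For every feasible state $y$, the function $e\cdot y$ is Lipschitz with a fixed constant and equals $e\cdot x_0$ at $t_0$. These functions are therefore uniformly bounded. On the other hand, if $(y,v)\in\Gamma$, then $p(y+Re,v)=0$ for every $R$. For large $R$, this contradicts (10). Hence $W=\mathbb R^n$ and $\mathcal C=\mathbb R^{n\times q}$. ∎

## 4. Illustrative examples

The first example has two controls for arbitrarily many equations, and its objective is not invex.

**Example 1.** Let $\Omega=[0,1]^q$ and $x_0=x_1=0$. Write $u=r(\cos\theta,\sin\theta)\in\mathbb R^2$, with the Euclidean norm, and put $\psi(r)=re^{-1/r}$, $\psi(0)=0$. Consider the smooth system
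$$\frac{\partial x^\alpha}{\partial t^\beta}=\psi(r)\cos(j\theta),\qquad j=(\alpha-1)q+\beta,$$
with no inequality constraints. It satisfies (A2), with recession functions $r\cos(j\theta)$.

Let $\omega$ be the maximum of $\sum_{j=1}^{nq}\vartheta_j\cos(j\theta)$. The difference between $\omega$ and this polynomial is nonnegative and has mean $\omega$. Its Fourier coefficients therefore satisfy $|\vartheta_j|\le2\omega$. Thus the system is spanning with $\gamma=0$ and $\sigma=1/(2nq)$. By Theorem 2, the penalization is exact for every objective satisfying (A1) as soon as
$$c>2nq\min\{n,q\}\,\ell.$$

Take, in particular,
$$f^L=\psi(\|u\|)+(1-2t^1)(1-\cos x^1),\qquad f^U=f^L+1+\psi(\|u\|).$$
Since $0\le\psi'\le1$, we may take $\ell=2$. Integration by parts gives, on $\Gamma$,
$$F^L=\int_\Omega\Big(\psi(\|u\|)-t^1(1-t^1)\sin x^1\,\frac{\partial x^1}{\partial t^1}\Big)dt\ge\frac34\int_\Omega\psi(\|u\|)\,dt.$$
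Hence $\bar z=(0,0)$ is the only LU-optimal solution of (IVMCP). It is also the only one of the penalized problem when $c>4nq\min\{n,q\}$.

The derivatives of $f^L$ in $x$ and $u$ vanish along $\bar z$. However, $F^L(x,0)<0=F^L(\bar z)$ when $x^1$ is a small bump supported in $\{t^1>1/2\}$. So $F$ is not invex at $\bar z$ with respect to any functions, and [3, Theorem 2] does not apply.

The second example shows how exactness can fail without spanning, even for a smooth bounded objective that does not involve the state.

**Example 2.** Let $\Omega=[0,1]^2$, $n=s=1$ and $x_0=x_1=0$. Consider the dynamics of [3, Example 2] with a different objective:
$$\frac{\partial x}{\partial t^1}=\frac{\partial x}{\partial t^2}=-u,\qquad f^L=f^U=(t^1-t^2)\sin^2u.$$
Condition (S2) fails for $\vartheta=(1,-1)$. A feasible control depends only on $t^1+t^2$, so $F=0$ on $\Gamma$ by symmetry. The zero pair is therefore LU-optimal, and it is a KKT point with zero multipliers for the constraints.

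Let $\chi$ be a nonzero smooth function with compact support in $\operatorname{int}\Omega\cap\{t^1<t^2\}$, and put
$$y_k=k^{-1}\chi\sin k(t^1+t^2),\qquad v_k=-\chi\cos k(t^1+t^2).$$
Then $p(y_k,v_k)=O(1/k)$ uniformly, while
$$F(y_k,v_k)\to\frac1{2\pi}\int_\Omega\int_0^{2\pi}(t^1-t^2)\sin^2(\chi(t)\cos\theta)\,d\theta\,dt<0.$$
No bounded penalty parameter is exact.

## 5. The procedure of the minimax exact penalty function method

For data satisfying (A1) and (A2), the results above lead to the following procedure.

* **Input:** the functions $f^L,f^U,G,H$ and the constants $\ell,\Lambda$.
* **Screening stage:** compute the recession functions, select a subsystem $S$ that satisfies (S1) and (S2), and compute $\kappa$ from (2). This stage is finite-dimensional and does not involve the objective.
* **Final stage, if $S$ is the whole system:** choose $c>\kappa\ell$ and solve (IVMCP$_\infty(c)$). Its LU-optimal solutions are exactly those of (IVMCP).
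* **Final stage, otherwise:** look for a feasible pair and multipliers for the remaining constraints that satisfy the hypotheses of Theorem 1. If they are found, every $c$ satisfying (4) is exact at that pair.

## 6. Conclusions

For interval-valued multitime control problems satisfying (A1) and (A2), with continuous $W^{1,1}$ states and integrable controls, invexity can be dropped from the minimax exact penalty function method when the constraints are spanning. The two sets of LU-optimal solutions then coincide above the explicit threshold $\kappa\ell$. For feasible problems, this condition characterizes the existence of a threshold that depends on the objective only through $\ell$. Theorem 1 connects this result with the invex theory, using multipliers only for the constraints outside a spanning subsystem.

Some questions remain. We have identified the least uniform threshold exactly only in the case described in Theorem 3. For a proper spanning subsystem, we have proved only the partial converse stated in Theorem 1. It would also be of interest to extend Theorem 4 to constraints that depend on $t$ and $x$.

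## References

[1] M. Abbasov: A unified regularity condition for optimal control: bridging LICQ, MFCQ, and subdifferentials. arXiv:2605.00311, (2026).

[2] L. Ambrosio, N. Fusco and D. Pallara: *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] T. Antczak: Nonconvex interval-valued multitime control problems with first-order PDE constraints via the minimax exact penalty method. *Archives of Control Sciences*, **36**, (2026), 345–390.

[4] J.W. Bandler and Ch. Charalambous: Nonlinear programming using minimax techniques. *Journal of Optimization Theory and Applications*, **13**, (1974), 607–619.

[5] F.H. Clarke: *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[6] B. Dacorogna: *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.

[7] M.V. Dolgopolik: Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886, (2019).

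[8] M.V. Dolgopolik: Exact augmented Lagrangians for constrained optimization problems in Hilbert spaces II: applications. arXiv:2305.03897, (2023).

[9] M.V. Dolgopolik and A.V. Fominyh: Exact penalty functions for optimal control problems I: main theorem and free-endpoint problems. arXiv:1903.00236, (2019).

[10] A. Jayswal and Preeti: An exact minimax penalty function approach to solve multitime variational problems. *RAIRO – Operations Research*, **54**, (2020), 637–652.

[11] A. Jayswal and Preeti: An exact $l_1$ penalty function method for multi-dimensional first-order PDE constrained control optimization problem. *European Journal of Control*, **52**, (2020), 34–41.

[12] B. Kirchheim and J. Kristensen: On rank one convex functions that are homogeneous of degree one. *Archive for Rational Mechanics and Analysis*, **221**, (2016), 527–558.

[13] B. Kleiner, S. Müller, L. Székelyhidi, Jr. and X. Xie: Rigidity of Euclidean product structure: breakdown for low Sobolev exponents. arXiv:2403.20265, (2024).

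[14] K. Koumatos, F. Rindler and E. Wiedemann: Differential inclusions and Young measures involving prescribed Jacobians. *SIAM Journal on Mathematical Analysis*, **47**, (2015), 1169–1195.

[15] S. Müller and V. Šverák: Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, **157**, (2003), 715–742.

[16] D. Ornstein: A non-inequality for differential operators in the $L_1$ norm. *Archive for Rational Mechanics and Analysis*, **11**, (1962), 40–49.

[17] H.C. Wu: The Karush-Kuhn-Tucker optimality conditions in an optimization problem with interval-valued objective function. *European Journal of Operational Research*, **176**, (2007), 46–59.

[18] B. Yan: Relaxation and attainment results for an integral functional with unbounded energy well. *Proceedings of the Royal Society of Edinburgh, Section A*, **132**, (2002), 1513–1523.

[19] J.J. Ye: The exact penalty principle. *Nonlinear Analysis*, **75**, (2012), 1642–1654.
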